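\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{When The Identification Condition For Quantile Regression Is Equivalent To Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\begin{center}
\textbf{Abstract}
\end{center}
Quantile regression is identified by a restriction at one level, which is usually regarded as much weaker than independence between the error and the predictors. We prove that the two are equivalent in three classes of causal linear time series models, given finite variances, density conditions, and conditioning on the history of the predictors. In the first class, we condition on past predictors, the impact matrix has full column rank, and the shocks split into a normal block and an independent block with no normal linear combination. The second class consists of stationary state space models with an invertible transition matrix and independent shocks whose impulse responses are distinguishable. In particular, an autoregressive signal observed with noise has a linear conditional quantile, at even one level, only if both signal and noise are normal. In the third class, the error is a light-tailed moving average of infinite order and the predictor is invertible. There the equivalence holds at every level satisfying a derivative condition, which for normal errors excludes only the median.
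\end{quote}

\section{Introduction}

A main attraction of quantile regression is that it seems to assume little. One conditional quantile is taken to be linear, and the rest of the conditional distribution is left free; see Koenker (2005). For time series, it is natural to ask what this assumption says about the shocks that generate the data. Peng and Qi (2025) study this question when the predictor is a linear process. Under a condition on a characteristic function or a moment-generating function, they show that a restriction given the predictor is equivalent to a restriction given its current shock. In their models, however, the sign of the error is independent of all past shocks by assumption. This leaves out three common situations.

The first is a regression whose error contains past shocks of the predictor. This happens when lags are omitted, as in quantile cointegration (Xiao (2009)). It is unavoidable in a quantile autoregression when the shocks cannot be recovered from the observations, a familiar difficulty in macroeconomics (Chen, Choi and Escanciano (2017)).

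The second is a noisy predictor. Risk measures such as CoVaR are estimated by linear quantile regression on macroeconomic variables (Adrian and Brunnermeier (2016)), and these variables measure the state of the economy with error. Whether such a regression can be correctly specified is the question of whether a linear filter can be optimal under the check loss.

The third is an error with its own serial correlation, for example an autoregressive error whose innovation may depend on the current shock of the predictor.

For the first situation, consider
\begin{equation}\label{M1}
\left\{\begin{array}{l}
Y_t=\alpha_q+L_t+U_t,\quad U_t=\varepsilon_t+\sum_{j=1}^\infty u_j'V_{t-j},\\[2pt]
X_t=\mu+\rho X_{t-1}+e_t,\quad e_t=\sum_{j=0}^\infty C_jV_{t-j},\\[2pt]
\{(\varepsilon_t,V_t)\}\text{ is stationary, and }(\varepsilon_t,V_t)\text{ is independent of }\{V_s:s<t\},
\end{array}\right.
\end{equation}
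where $X_t\in\mathbb R^k$, $V_t\in\mathbb R^d$ has mean zero and finite variance, $\sum|C_j|<\infty$, $\sum|u_j|^2<\infty$, $\rho\in(-1,1]$, and $L_t$ is a linear function of the predictors, such as $\beta_q'X_t$. Throughout, linear functions include mean square limits of finite linear combinations, and a linear quantile may have an intercept. If $(Y_t,X_t)$ is a causal linear process in $\{V_t\}$, then the residual of every linear candidate for the conditional quantile has the form of $U_t$. The homoscedastic model of Peng and Qi has all $u_j=0$.

Put $\F_t=\sigma(e_s:s\le t)$ and fix $q\in(0,1)$. The identification condition is
\begin{equation}\label{con1}
\P(U_t\le0\mid\F_t)=q,
\end{equation}
or, in a predictive regression, the weaker condition
\begin{equation}\label{con2}
\P(U_t\le0\mid\F_{t-1})=q.
\end{equation}
For a stationary predictor, $\F_t=\sigma(X_s:s\le t)$. For $\rho=1$ and constant $X_0$, stationarity and martingale convergence show that (\ref{con1}) is the same as $\P(U_t\le0\mid X_1,\dots,X_t)=q$ for all $t$. The first question is which errors in model (\ref{M1}) satisfy these conditions.

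For the second situation, consider the state space model
\begin{equation}\label{M2}
\left\{\begin{array}{l}
Y_t=\beta'S_t+\varepsilon_t,\quad S_t=\Phi S_{t-1}+\Gamma v_t,\quad X_t=HS_t+w_t,\\[2pt]
\{V_t=(v_t',w_t')'\}\text{ is i.i.d., and }\varepsilon_t\text{ is independent of }\{V_s:s\le t\},
\end{array}\right.
\end{equation}
where $\Phi$ has spectral radius below one, all the processes are jointly stationary, $\varepsilon_t$ may be zero, and we set $e_t=X_t$. Here there are more shocks than predictors. The second question is when $Y_t$ has a linear conditional quantile given $\F_t$.

For the third situation, keep the predictor in (\ref{M1}) and take
\begin{equation}\label{M3}
U_t=\sum_{j=0}^\infty\theta_j\varepsilon_{t-j}-c,\qquad\{(\varepsilon_t,V_t)\}\text{ is i.i.d.},
\end{equation}
where $\E\varepsilon_t=0$, $\E\varepsilon_t^2<\infty$, $\sum\theta_j^2<\infty$, and infinitely many $\theta_j$ are nonzero. The third question is what replaces the simplified condition $\P(U_t\le0\mid V_t)=q$ of Peng and Qi.

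Much is known when a quantile restriction is replaced by independence or by a mean restriction. The Darmois--Skitovich theorem and its versions for constant regression characterize the normal law; see Kagan, Linnik and Rao (1973). Under auxiliary conditions, Rosenblatt (1995, 2000) shows that non-normal processes that are not minimum phase have nonlinear conditional means. Hamidi Sahneh (2015) and Chen, Choi and Escanciano (2017) obtain related results for vector processes. Such results use the fact that a mean restriction is an additive equation for log characteristic functions. A quantile restriction gives no such equation, and less is known about it. For noncausal autoregressions, Jin (2023) deduces from Rosenblatt's theorem that some conditional quantile is nonlinear, but this says nothing about a prescribed level. In static problems, Akyol, Viswanatha and Rose (2012) treat even power losses. Letac, Mattner and Piccioni (2018) characterize the normal law by the medians of an exponential family. Barnes, Dytso, Liu and Poor (2024) prove that, when the noise is normal, a linear posterior median forces a normal signal.

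In this paper, we answer the three questions under density conditions. Theorem~\ref{thm1} is a result of Darmois--Skitovich type for a single quantile: under a rank condition, or for independent shocks with distinguishable impulse responses, only normal shocks can enter the error at infinitely many lags. The idea is that a distant shock moves $U_t$ very little, so that a quantile restriction acts on it approximately as a mean restriction does. A theorem of Wiener then gives an exact conclusion from the approximate equations. Theorem~\ref{thm2} shows that (\ref{con2}) forces independence when $C_0$ has full column rank and the shocks split into normal and non-normal blocks as in condition (N) below. Theorem~\ref{thm3} shows that (\ref{con1}) forces independence in model (\ref{M2}) when $\Phi$ is invertible and the shocks are independent and distinguishable. These three theorems hold at every level $q$ and need no moment beyond the second. Theorem~\ref{thm4} gives independence in model (\ref{M3}) for a light-tailed error and an invertible predictor, under a derivative condition at the level $q$. In each of Theorems~\ref{thm2}--\ref{thm4}, therefore, one correctly specified linear quantile makes all conditional quantiles linear and parallel.

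Multiplying $U_t$ by a positive volatility changes neither (\ref{con1}) nor (\ref{con2}), so the results also apply to the standardized error of a heteroscedastic regression. We do not treat noncausal processes, heteroscedastic shocks in the predictor, or conditioning on $X_t$ alone.

\section{Main Results}

We prove four lemmas and then the four theorems. Write $\psi(x)=q-I(x\le0)$ and $\ii^2=-1$, and let $|\cdot|$ denote the Euclidean norm or the associated operator norm. We use the following conditions on model (\ref{M1}).

\smallskip
\noindent(N): $V_t=(\xi_t',\eta_t')'$, where $\eta_t$ is a standard normal vector independent of $\xi_t$, and no nontrivial linear combination of the coordinates of $\xi_t$ is normal. Either block may be absent, and constants count as normal.

\smallskip
\noindent(D): $\varepsilon_t$ has a bounded density, $V_t$ has a density, and $\liminf_{x\downarrow0}x^{-1}\P(|U_t|\le x)>0$.

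\smallskip
\noindent Under (N), split $C_j=(A_j,B_j)$ and $u_j=(a_j',b_j')'$ in the same way as $V_t$, and put $C_j=0$ for $j<0$. Let $A_j^{(i)}$ be the $i$-th column of $A_j$. We will need one of two structural conditions.

\smallskip
\noindent(S1): $A_0$ has full column rank.

\smallskip
\noindent(S2): The coordinates of $\xi_t$ are independent. Their impulse responses $(A_j^{(i)})_{j\in\mathbb Z}$ are nonzero, and none is a scalar multiple of a time shift (possibly the zero shift) of another.

\smallskip
Let $\W$ be the algebra of series $g(z)=\sum_{j\in\mathbb Z}g_jz^j$ on the unit circle with $\sum|g_j|<\infty$, and let $\W^+$ consist of those with $g_j=0$ for $j<0$. For a bounded sequence $y$, put
\[
(g\cdot y)_n=\sum_jg_jy_{n+j}.
\]
Then $g\cdot(h\cdot y)=(gh)\cdot y$, also for matrix-valued series. We quote four classical facts; see Katznelson (2004) for the first two and Kagan, Linnik and Rao (1973) for the others.

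\smallskip
\noindent(F1) (Wiener--Gelfand) If $D_1,\dots,D_m\in\W^+$ have no common zero in $|z|\le1$, then $\sum g_iD_i=1$ for some $g_i\in\W^+$.

\noindent(F2) (Wiener) If $D\in\W$ has no zero on an open arc and $\chi$ is smooth with compact support in that arc, then $\chi=gD$ for some $g\in\W$.

\noindent(F3) (Marcinkiewicz) A distribution whose log characteristic function is a polynomial near zero is normal.

\noindent(F4) (Cram\'er) If a sum of two independent random variables is normal, then both are normal.

\begin{lemma}\label{lem1}
Let $\{K^\lambda\}$ be a family of matrices with $r$ columns and entries in $\W^+$. Assume that, for each $|\zeta|\le1$, the only $w\in\mathbb C^r$ with $K^\lambda(\zeta)w=0$ for all $\lambda$ is $w=0$. Let $\{a_j\}$ be a bounded sequence of vectors, and put $\bar a_n=\sup_{j\ge n}|a_j|$. If $|(K^\lambda\cdot a)_n|\le o(1)\bar a_n$ as $n\to\infty$ for each $\lambda$, then $a_j=0$ for all large $j$.
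\end{lemma}

\begin{proof}
At each $\zeta$, finitely many of the matrices can be stacked to give rank $r$, and the rank remains $r$ near $\zeta$. By compactness, one finite stack $K$ has rank $r$ on the whole closed disc. Let $K_{(1)},\dots,K_{(m)}$ be its $r\times r$ submatrices. By (F1), $\sum g_i\det K_{(i)}=1$ for some $g_i\in\W^+$. Hence
\[
a=\sum_i\big(g_i\operatorname{adj}K_{(i)}\big)\cdot\big(K_{(i)}\cdot a\big).
\]
Only nonnegative powers of $z$ occur, so there are $C$ and $n_1$ such that
\[
|a_n|\le C\sup_{j\ge n}|(K\cdot a)_j|\le\bar a_n/2\quad\text{for all }n\ge n_1.
\]
Taking the supremum over $n\ge n_1$ gives $\bar a_{n_1}=0$.
\end{proof}

\begin{lemma}\label{lem2}
Let $\{s_l\}$ be a countable family of real sequences with $\|s_l\|_2=1$, $\|s_l\|_1\le M$, and $|\langle s_l,s_{l'}\rangle|\le\kappa<1$ for $l\ne l'$. Let $g_l:\mathbb R\to\mathbb C$ be bounded continuous functions, only finitely many of which are distinct, and let $\sum|\omega_l|<\infty$. Assume that, for some $h>0$,
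\begin{equation}\label{ridge}
\sum_l\omega_lg_l(\langle s_l,\lambda\rangle)=0
\end{equation}
for every finitely supported $\lambda$ with $\|\lambda\|_\infty\le h$. Then $g_l$ is a polynomial near zero whenever $\omega_l\ne0$.
\end{lemma}

\begin{proof}
Discard the terms with $\omega_l=0$. By dominated convergence, (\ref{ridge}) holds for all $\lambda$ with $\|\lambda\|_\infty\le h$. Fix an index, call it $0$, and put $\kappa_l=\langle s_l,s_0\rangle$.

We first show that $g_0$ is smooth near zero. Let $Z$ be a sequence of i.i.d.\ variables with a smooth density supported in $|x|\le h/(2+2M)$. For $|x|\le h/2$, insert $\lambda=xs_0+Z-\langle s_0,Z\rangle s_0$ in (\ref{ridge}) and take expectations:
\begin{equation}\label{smooth}
\omega_0g_0(x)=-\sum_{l\ne0}\omega_l\E g_l\big(\kappa_lx+\langle s_l-\kappa_ls_0,Z\rangle\big).
\end{equation}
For $l\ne0$, we have $\|s_l-\kappa_ls_0\|_2^2\ge1-\kappa^2$ and $\|s_l-\kappa_ls_0\|_1\le2M$. So some coordinate of $s_l-\kappa_ls_0$ has modulus at least $(1-\kappa^2)/(2M)$. It follows that $\langle s_l-\kappa_ls_0,Z\rangle$ has a smooth density, and that the $L^1$ norm of each derivative of this density is bounded uniformly in $l$. Thus (\ref{smooth}) can be differentiated term by term any number of times.

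Since the index $0$ was arbitrary, every $g_l$ is smooth on $(-h/2,h/2)$, and
\[
M_r=\max_l\sup_{|x|\le h/4}|g_l^{(r)}(x)|<\infty.
\]
Now take $\lambda=xs_0$ in (\ref{ridge}) and differentiate $r$ times. This gives
\[
|\omega_0|\sup_{|x|\le h/4}|g_0^{(r)}(x)|\le\kappa^rM_r\sum_l|\omega_l|.
\]
Using one index for each distinct function, we get $M_r\le C\kappa^rM_r$ with $C$ independent of $r$. Hence $M_r=0$ for large $r$.
\end{proof}

For the next lemma, let $\phi$ be the characteristic function of $\xi_t$, and fix $\delta>0$ such that $|\phi(x)-1|\le1/2$ for $|x|\le\delta$. For such $x$, define
\[
\nu(x)=\frac{\E(\xi_te^{\ii x'\xi_t})}{\phi(x)},\qquad
\Sigma(x)=\frac{\E\{(\xi_t-\nu(x))\xi_t'e^{\ii x'\xi_t}\}}{\phi(x)}=-\nabla^2\log\phi(x),
\]
and $\Delta(x)=\Sigma(x)-\Sigma(0)$. These functions are bounded and continuous. Let $\Lambda$ be the set of finitely supported sequences $\lambda=(\lambda_l)_{l\in\mathbb Z}$ in $\mathbb R^k$ with $\sup_l|\lambda_l|\sum_j|A_j|\le\delta$. For $\lambda\in\Lambda$, put
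\[
x_j(\lambda)=\sum_lA_{j-l}'\lambda_l,\qquad K^\lambda(z)=\sum_{j=0}^\infty A_j\Delta(x_j(\lambda))z^j.
\]

\begin{lemma}\label{lem3}
Assume (N). Assume also either that (S1) holds, or that (S2) holds and $A_0$ has no zero column. If $|\zeta|\le1$ and $K^\lambda(\zeta)w=0$ for all $\lambda\in\Lambda$, then $w=0$.
\end{lemma}

\begin{proof}
Assume (S1). We claim that
\begin{equation}\label{claim}
\Delta(A_0'v)w=0\quad\text{for all small }v\in\mathbb R^k.
\end{equation}
Use the sequences $\lambda$ whose only nonzero entry is $\lambda_l=v$. If $\zeta=0$, the choice $l=0$ gives $A_0\Delta(A_0'v)w=0$, and (\ref{claim}) follows.

If $\zeta\ne0$, put $y_j=\zeta^j\Delta(A_j'v)w$ for $j\ge0$ and $y_j=0$ for $j<0$. This sequence is bounded. As $l$ runs over $\mathbb Z$, the hypothesis gives $A\cdot y=0$ on $\mathbb Z$, where $A(z)=\sum A_jz^j$. Let $P$ be a left inverse of $A_0$, and put $D=\det(PA)$. Applying $\operatorname{adj}(PA)P$ gives $D\cdot y=0$. Since $D(0)=1$, there is an open arc of the unit circle on which $D$ has no zero. Take a smooth $\chi\ge0$, not identically zero, with compact support in this arc. By (F2), $\chi\cdot y=0$, and the same holds for all small rotations of $\chi$. The entries with index zero give
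\[
\sum_{j=0}^\infty\chi_jy_je^{\ii js}=0\quad\text{for all small real }s.
\]
A function in $\W^+$ that vanishes on an arc vanishes identically, by the reflection principle. Since $\chi_0>0$, we get $y_0=0$, which is (\ref{claim}).

Because $A_0'$ is onto, $\Delta(x)w=0$ for all small $x$. Since $\Delta(-x)$ is the complex conjugate of $\Delta(x)$, the real and imaginary parts of $w$ have the same property. If $w_0$ is either part, then $w_0'\Delta(sw_0)w_0=0$ for small $s$. So the log characteristic function of $w_0'\xi_t$ is quadratic near zero, and (F3) and (N) give $w_0=0$.

Now assume (S2). Then $\Delta(x)$ is diagonal, and its $i$-th entry is a function $\Delta_i$ of the $i$-th coordinate of $x$. Extend $\Delta_i$ to a bounded continuous function on $\mathbb R$. With $s_{ij}=(A^{(i)}_{j-l})_{l\in\mathbb Z}$, the hypothesis reads
\begin{equation}\label{ridge2}
\sum_i\sum_{j=0}^\infty\zeta^jw_iA_j^{(i)}\Delta_i(\langle s_{ij},\lambda\rangle)=0,\qquad\lambda\in\Lambda.
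\end{equation}
No two of the $s_{ij}$ are proportional. For different $i$ this is (S2), and for the same $i$ it holds because a nonzero one-sided sequence is not proportional to a nontrivial shift of itself. Their inner products depend only on $(i,i',j-j')$ and tend to zero as $|j-j'|\to\infty$. Hence, after normalization, the $s_{ij}$ satisfy the assumptions of Lemma~\ref{lem2}. Suppose $w_i\ne0$, and apply that lemma to a row of (\ref{ridge2}) in which $A_0^{(i)}$ is nonzero. Then $\Delta_i$ is a polynomial near zero. By (F3), the $i$-th coordinate of $\xi_t$ is normal, which contradicts (N).
\end{proof}

\begin{lemma}\label{lem4}
(a) Let $S$ and $W$ be independent, and let $S$ have mean zero and a density $f_S$. Assume either that $f_S>0$ almost everywhere, or that $W$ has a bounded density and $\liminf_{x\downarrow0}x^{-1}\P(|S+W|\le x)>0$. Then $\E\{\psi(S+W)S\}>0$.

(b) Let $\{\eta_l\}$ be independent standard normal variables, independent of $W$, and let $Z=\sum b_l\eta_l$ with $\sum b_l^2<\infty$. Then there is $p>0$ such that $\E\{\psi(Z+W)\eta_l\}=pb_l$ for all $l$.
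\end{lemma}

\begin{proof}
(a) The function $g(s)=\E\psi(s+W)$ is nondecreasing. With an independent copy $S^*$ of $S$,
\[
2\E\{\psi(S+W)S\}=\E\{(g(S)-g(S^*))(S-S^*)\}\ge0.
\]
Equality would make $g$ constant on the interior $J$ of the convex hull of the support of $S$. In the first case $J=\mathbb R$, which is impossible. In the second case $f_W(-s)=0$ for almost all $s\in J$. The continuous density $f_S*f_W$ of $S+W$ then vanishes at zero, contrary to the assumption.

(b) If $Z=0$, take $p=1$. Otherwise $\eta_l-b_lZ/\E Z^2$ is independent of $(Z,W)$, so the formula holds with $p=\E\{\psi(Z+W)Z\}/\E Z^2$. This is positive by (a).
\end{proof}

\noindent\textbf{Remark 1.} By (F4), condition (N) holds after reordering and rescaling whenever $V_t$ has independent nondegenerate coordinates, and in particular for a single nondegenerate shock. It also allows dependent coordinates, as in a multivariate $t$-distribution. The last requirement in (D) is the usual positivity of the error density at the quantile. It is automatic if the density of $\varepsilon_t$ is positive almost everywhere and some $u_j\ne0$.

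\noindent\textbf{Remark 2.} For finitely many terms, Lemma~\ref{lem2} is the functional equation behind the Darmois--Skitovich theorem, and gaining smoothness by averaging is a standard device for such equations. The use of a one-sided sequence in Lemma~\ref{lem3} is a discrete counterpart of the result of Smith recalled in Remark 2 of Peng and Qi (2025).

\bigskip

We begin with the theorem on which the answers to the first two questions rest. Under (S2), the number of shocks may exceed the number of predictors by any amount.

\begin{theorem}\label{thm1}
In model (\ref{M1}), assume (N), (D), and either (S1) or (S2). If $\P(U_t\le0\mid\F_{t-N})=q$ for some $N\ge0$, then $a_j=0$ for all large $j$.
\end{theorem}

\begin{proof}
Under (S2), let $\tau_i$ be the first lag with $A_{\tau_i}^{(i)}\ne0$. Replace the $i$-th coordinate $\xi_{i,t}$ of $\xi_t$ by $\xi_{i,t-\tau_i}$, and move the terms of $U_t$ in $\xi_{i,t-1},\dots,\xi_{i,t-\tau_i}$ into $\varepsilon_t$. Since the coordinates are independent, this preserves all the assumptions, and it does not affect the conclusion. So we may assume that $A_0$ has no zero column.

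Take $t=0$, and assume that some $u_j\ne0$, since otherwise there is nothing to prove. Increase $N$ so that $u_j\ne0$ for some $j<N$, and put
\[
R=\sum_{j\ge N}u_j'V_{-j},\qquad G(x)=q-\P(U_0-R\le-x).
\]
The variable $U_0-R$ is independent of $\{V_{-j}:j\ge N\}$. Its density is the convolution of a bounded density with another density, so $G'$ is bounded and continuous. Also, $\E G'(R)$ is the value at zero of the continuous density of $U_0$. Therefore
\begin{equation}\label{Gcond}
\E\{G(R)\mid\F_{-N}\}=0\quad\text{and}\quad p:=\E G'(R)>0.
\end{equation}

Fix $\lambda\in\Lambda$, and write $x_j=x_j(\lambda)$ and $y_j=\sum_lB_{j-l}'\lambda_l$. Define
\[
T_n=\sum_l\lambda_l'e_{-n-l}=\sum_{j\in\mathbb Z}(x_j'\xi_{-n-j}+y_j'\eta_{-n-j}),\qquad M_n=\frac{e^{\ii T_n}}{\E e^{\ii T_n}}.
\]
The denominator is $\prod_j\phi(x_j)e^{-|y_j|^2/2}$. It does not depend on $n$, and it is nonzero because no factor vanishes and $\sum(|x_j|+|y_j|)<\infty$. For large $n$, both $M_n$ and $e_{-n}$ are $\F_{-N}$-measurable, so (\ref{Gcond}) gives
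\begin{equation}\label{orth}
\E\{G(R)M_n\}=0\quad\text{and}\quad\E\{G(R)M_ne_{-n}\}=0.
\end{equation}
The $M_n$ are uniformly bounded, have mean one, and are eventually independent of any fixed partial sum of $R$. Hence $p_n:=\E\{G'(R)M_n\}\to p$.

We now compute the contribution of each shock to the second equation in (\ref{orth}). For $j\ge0$, integration by parts for the normal law gives exactly
\begin{equation}\label{normal}
\E\{G(R)M_n(\eta_{-n-j}-\ii y_j)\}=p_nb_{n+j}.
\end{equation}
For the other block, abbreviate $\xi=\xi_{-n-j}$, and write
\[
R^-=R-a_{n+j}'\xi,\qquad M_n=M^-e^{\ii x_j'\xi}/\phi(x_j).
\]
Then $(R^-,M^-)$ is independent of $\xi$, and
\[
G(R)=G(R^-)+\{G'(R^-)+\Theta\}\xi'a_{n+j},\qquad
\Theta=\int_0^1\{G'(R^-+s\xi'a_{n+j})-G'(R^-)\}\,ds.
\]
Multiply by $M_n(\xi-\nu(x_j))$ and take expectations. The term $G(R^-)$ contributes zero by the definition of $\nu$, and we obtain
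\[
\E\{G(R)M_n(\xi-\nu(x_j))\}=\Big[\E\{G'(R^-)M_n\}\Sigma(x_j)+\E\{\Theta M_n(\xi-\nu(x_j))\xi'\}\Big]a_{n+j}.
\]
The variables $\Theta$ and $G'(R^-)-G'(R)$ depend on $(n,j)$ only through $n+j$. They are uniformly bounded, and they tend to zero in probability as $n+j\to\infty$ because $a_{n+j}\to0$. The variables $|\xi|^2$ are identically distributed and integrable, hence uniformly integrable. Thus, as $n\to\infty$,
\begin{equation}\label{nonnormal}
\E\{G(R)M_n(\xi_{-n-j}-\nu(x_j))\}=\{p_n\Sigma(x_j)+o(1)\}a_{n+j}\quad\text{uniformly in }j\ge0.
\end{equation}

By the first equation in (\ref{orth}), the constants $\ii y_j$ and $\nu(x_j)$ can be dropped from (\ref{normal}) and (\ref{nonnormal}). Substitute both formulas in the second equation and divide by $p_n$. Since $\sum|A_j|<\infty$,
\[
\Big|\sum_{j=0}^\infty A_j\Sigma(x_j(\lambda))a_{n+j}+\sum_{j=0}^\infty B_jb_{n+j}\Big|\le o(1)\bar a_n.
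\]
The second sum does not depend on $\lambda$. Subtracting the same relation for $\lambda=0$ gives $|(K^\lambda\cdot a)_n|\le o(1)\bar a_n$. The theorem follows from Lemmas~\ref{lem1} and~\ref{lem3}.
\end{proof}

Next, we remove the finitely many remaining lags and answer the first question. The filter $\{C_j\}$ need not be invertible or rational.

\begin{theorem}\label{thm2}
In model (\ref{M1}), assume (N) and (D), let $C_0$ have full column rank, and let $\P(U_t\le0)=q$. Then the following are equivalent:

\noindent(i) condition (\ref{con2}) holds;

\noindent(ii) $a_l=0$ and $\sum_{j\ge0}B_jb_{l+j}=0$ for all $l\ge1$;

\noindent(iii) $U_t$ is independent of $\F_{t-1}$.
\end{theorem}

\begin{proof}
Take $t=0$. Clearly (iii) implies (i).

Assume (ii). Then $U_0=\varepsilon_0+Z$ with $Z=\sum_{j\ge1}b_j'\eta_{-j}$. The variable $Z$ is jointly normal and uncorrelated with the vectors $\sum_jB_j\eta_{-l-j}$, $l\ge1$, so it is independent of them. Since $\varepsilon_0$, $\{\xi_s:s<0\}$ and $\{\eta_s:s<0\}$ are independent, (iii) follows.

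Assume (i), and put $\gamma_j=\E\{\psi(U_0)\xi_{-j}\}$ for $j\ge1$. If $a_j=0$, then $\gamma_j=0$ by independence. If $a_j\ne0$, then $a_j'\gamma_j>0$ by Lemma~\ref{lem4}(a). By Lemma~\ref{lem4}(b), the equations $\E\{\psi(U_0)e_{-l}\}=0$ become
\begin{equation}\label{cov}
(A\cdot\gamma)_l+p(B\cdot b)_l=0,\qquad l\ge1,
\end{equation}
where $p>0$, $A(z)=\sum A_jz^j$ and $B(z)=\sum B_jz^j$. So it suffices to show that all $a_j$ vanish.

If they do not, Theorem~\ref{thm1} gives a last index $n$ with $a_n\ne0$. Then $\gamma_n\ne0$, and (\ref{cov}) yields
\[
A_0\gamma_n+p(B\cdot b)_n=0\quad\text{and}\quad(B\cdot b)_l=0\ \text{ for }l>n.
\]
Without normal shocks this is already a contradiction. Otherwise, let $P$ be a left inverse of $C_0$, and split the rows of $PB$ into blocks $B^\xi$ and $B^\eta$ corresponding to $\xi_t$ and $\eta_t$. Then $B^\xi(0)=0$, $B^\eta(0)$ is the identity, and $(B^\xi\cdot b)_n=-\gamma_n/p$. Put $D=\det B^\eta$, so that $D(0)=1$. Applying $\operatorname{adj}B^\eta$ to $B^\eta\cdot b$ gives $(D\cdot b)_l=0$ for $l>n$. Hence
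\[
-\gamma_n/p=\big(D\cdot(B^\xi\cdot b)\big)_n=\big(B^\xi\cdot(D\cdot b)\big)_n=0,
\]
where the last step uses $B^\xi(0)=0$. This contradiction proves (ii).
\end{proof}

Without normal shocks, the absence of past shocks from the error, which Peng and Qi assume, is thus a consequence of the identification condition. Theorem 1 of Peng and Qi (2025) then deals with the current shock. It states that, if $W$ is independent of $(X,Y)$, and either the characteristic function of $W$ is nonzero on a dense set or $Y$ has a finite moment-generating function near zero, then $\P(X\le0\mid Y+W)=q$ is equivalent to $\P(X\le0\mid Y)=q$.

\begin{corollary}\label{cor1}
Under the assumptions of Theorem~\ref{thm2}, let $V_t=\xi_t$ have either a finite moment-generating function near zero or a characteristic function without zeros. Then (\ref{con1}) holds if and only if all $u_j=0$ and $\P(\varepsilon_t\le0\mid V_t)=q$.
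\end{corollary}

\begin{proof}
Sufficiency follows by conditioning on $\{V_s:s\le t\}$. Conversely, (\ref{con1}) gives $U_t=\varepsilon_t$ by Theorem~\ref{thm2}. For $v\in\mathbb R^k$, apply the quoted theorem with $X=\varepsilon_t$, $Y=v'C_0V_t$ and $W=v'e_t-Y$. If the characteristic function of $V_t$ has no zeros, neither has that of $W$, which is an absolutely convergent product. So $I(\varepsilon_t\le0)$ is independent of every linear combination of $V_t$. By the Cram\'er--Wold device, it is independent of $V_t$.
\end{proof}

\begin{corollary}\label{cor2}
Let $e_t$ be as in (\ref{M1}) with $k=d$ and $C_0$ invertible. Assume that every nontrivial linear combination of $V_t$ is non-normal and has a bounded, almost everywhere positive density. Fix $q\in(0,1)$. Then every coordinate of $e_t$ has a linear $q$-th conditional quantile given $\F_{t-1}$ if and only if $V_t$ is a linear function of $\{e_s:s\le t\}$.
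\end{corollary}

\begin{proof}
If $\alpha+L$ is a linear quantile for coordinate $i$, then
\[
e_{i,t}-\alpha-L=(C_0V_t)_i-\alpha+\sum_{j\ge1}u_j'V_{t-j}
\]
for some square summable $\{u_j\}$. If some $u_j\ne0$, then (D) holds by Remark 1, contradicting Theorem~\ref{thm2}. Hence $(C_0V_t)_i=e_{i,t}-L$, and this holds for each $i$ with its own $L$. Conversely, if the shocks are linear functions of present and past observations, then $e_t-C_0V_t$ is a linear function of $\{e_s:s<t\}$, while $C_0V_t$ is independent of $\F_{t-1}$.
\end{proof}

We turn to the second question. By the Kalman filter of $\beta'S_t$ we mean its least squares projection on the linear functions of $\{X_s:s\le t\}$. The unit variances below can be arranged by rescaling $\Gamma$ and the coordinates of $X_t$.

\begin{theorem}\label{thm3}
In model (\ref{M2}), let $\Phi$ be invertible. Assume that the coordinates of $V_t$ are independent, with mean zero, variance one, and bounded, almost everywhere positive densities, and that the non-normal coordinates satisfy (S2). Let $L_t$ be a linear function of $\{X_s:s\le t\}$, and let $U_t=Y_t-\alpha_q-L_t$ satisfy $\P(U_t\le0)=q$. Then the following are equivalent:

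\noindent(i) condition (\ref{con1}) holds;

\noindent(ii) $L_t$ is the Kalman filter of $\beta'S_t$, and $\beta'S_t-L_t$ is normal;

\noindent(iii) $U_t$ is independent of $\F_t$.
\end{theorem}

\begin{proof}
Take $t=0$ and write
\[
Z=\beta'S_0-L_0=\sum_{j=0}^\infty(x_j'v_{-j}+y_j'w_{-j}).
\]
Under (ii), $Z$ contains only normal shocks by (F4), and it is uncorrelated with the observations. As in Theorem~\ref{thm2}, this gives (iii), which implies (i).

Now assume (i). Call lag $j$ \emph{clean} if every non-normal shock has coefficient zero in $(x_j,y_j)$. We first note that all large lags are clean. This is trivial if at most one lag occurs in $Z$. Otherwise, let $j_0$ be the first lag that occurs. Then $U_0$ has the form of the error in (\ref{M1}) at time $-j_0$, with first term $\varepsilon_0-\alpha_q+x_{j_0}'v_{-j_0}+y_{j_0}'w_{-j_0}$. Conditions (N) and (D) hold by Remark 1, so Theorem~\ref{thm1} applies.

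Next we derive two recursions. If $L_0$ is a finite linear combination, it equals $-\sum y_j'X_{-j}$, and expanding the states gives
\begin{equation}\label{pi}
x_j=\Gamma'\pi_j,\qquad\pi_0=\beta+H'y_0,\qquad\pi_{j+1}=\Phi'\pi_j+H'y_{j+1}.
\end{equation}
Each relation involves finitely many coefficients, so (\ref{pi}) extends to mean square limits. Let $p>0$ be given by Lemma~\ref{lem4}(b) for the normal shocks in $U_0$, and put
\[
(\tilde x_j,\tilde y_j,s_j)=p^{-1}\E\{\psi(U_0)(v_{-j},w_{-j},S_{-j})\}.
\]
The state equation and the equations $\E\{\psi(U_0)X_{-j}\}=0$ give
\begin{equation}\label{ss}
s_j=\Phi s_{j+1}+\Gamma\tilde x_j,\qquad\tilde y_j=-Hs_j,\qquad j\ge0.
\end{equation}
By Lemma~\ref{lem4}, the vectors $(\tilde x_j,\tilde y_j)$ and $(x_j,y_j)$ agree in the coordinates of normal shocks. In any other coordinate, one of them vanishes if and only if the other does.

Put $z_j=(\pi_j,s_j)$, and define the linear map
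\[
T(\pi,s)=(\pi^*,\,\Phi s+\Gamma\Gamma'\pi^*),\qquad\pi^*=(\Phi')^{-1}(\pi+H'Hs).
\]
If lag $j+1$ is clean, then $y_{j+1}=-Hs_{j+1}$, and (\ref{pi}) shows that the first component of $Tz_{j+1}$ is $\pi_j$. If moreover $\tilde x_j=x_j$, then $z_j=Tz_{j+1}$ by (\ref{ss}). Let $\mathcal K$ be the subspace of those $(\pi,s)$ for which $(\Gamma'\pi,-Hs)$ vanishes in the coordinates of the non-normal shocks.

Suppose that $n\ge1$ and all lags $j\ge n$ are clean. Then $z_j\in\mathcal K$ and $z_j=Tz_{j+1}$ for $j\ge n$. Let $m$ be the dimension of $z_j$. By the Cayley--Hamilton theorem, $Tz_n=T^mz_{n+m-1}$ is a linear combination of $z_n,\dots,z_{n+m-1}$, so $Tz_n\in\mathcal K$. Its first component is $\pi_{n-1}$, and thus the non-normal coordinates of $x_{n-1}$ vanish. Hence $\tilde x_{n-1}=x_{n-1}$ and $z_{n-1}=Tz_n\in\mathcal K$. It follows that the non-normal coordinates of $\tilde y_{n-1}=-Hs_{n-1}$ vanish, and so do those of $y_{n-1}$. Therefore lag $n-1$ is clean.

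By induction, every lag is clean. So $Z$ is normal, and $\E(ZV_{-j})=p^{-1}\E\{\psi(U_0)V_{-j}\}$ for all $j\ge0$. Consequently $\E(ZX_{-j})=p^{-1}\E\{\psi(U_0)X_{-j}\}=0$ for all $j\ge0$, which proves (ii).
\end{proof}

\begin{corollary}\label{cor3}
Let $S_t=\sum_{j=1}^m\rho_jS_{t-j}+v_t$ be a causal stationary scalar autoregression with $m\ge1$ and $\rho_m\ne0$, and let $X_t=S_t+w_t$. Assume that $\{v_t\}$ and $\{w_t\}$ are independent i.i.d.\ sequences with mean zero, finite variances, and bounded, almost everywhere positive densities. Let $Y_t=\beta S_t+\varepsilon_t$ with $\beta\ne0$ and $\varepsilon_t$ as in (\ref{M2}). For any $q\in(0,1)$, the $q$-th conditional quantile of $Y_t$ given $\{X_s:s\le t\}$ is linear if and only if both $v_t$ and $w_t$ are normal.
\end{corollary}

\begin{proof}
The companion matrix is invertible. The impulse response of $v_t$ has infinitely many nonzero terms and that of $w_t$ has one, so (S2) holds. Let $\hat S$ be the least squares projection of $S_t$ on $\{X_s:s<t\}$. The error of the Kalman filter of $S_t$ is
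\[
(1-\kappa)(S_t-\hat S)-\kappa w_t,\qquad\kappa=\frac{\E(S_t-\hat S)^2}{\E(S_t-\hat S)^2+\E w_t^2}\in(0,1).
\]
Both $v_t$ and $w_t$ enter it with nonzero coefficients. The result follows from (F4) and Theorem~\ref{thm3}.
\end{proof}

\noindent\textbf{Remark 3.} The following examples, all with $q=1/2$, show why the main assumptions are needed. In i)--iii), $\xi_{1,t}$ and $\xi_{2,t}$ are independent with the same centered Laplace law, and $D_t=\xi_{1,t}-\xi_{2,t}$. Each claim there follows by exchanging the two shocks.

\noindent\textbf{i)} If $S_t=\xi_{1,t}$ and $X_t=S_t+\xi_{2,t}$, the conditional median of $S_t$ is $X_t/2$. So the invertibility of $\Phi$ cannot be dropped from Theorem~\ref{thm3}. The static result of Barnes et al.\ (2024) assumes normal noise, whereas in Corollary~\ref{cor3} the dynamics force it.

\noindent\textbf{ii)} If $e_t=\xi_{1,t}+\xi_{2,t}$ and $U_t=\sum_{j\ge0}2^{-j}D_{t-j}$, then (\ref{con1}) holds. So Theorem~\ref{thm1} fails for proportional impulse responses.

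\noindent\textbf{iii)} If $e_t=\xi_{1,t}+\xi_{2,t}+D_{t-1}$ and $U_t=D_t+D_{t-1}$, then (S2) and (\ref{con2}) hold with $a_1\ne0$. So Theorem~\ref{thm1} cannot assert that all $a_j$ vanish.

\noindent\textbf{iv)} If $\varepsilon_t$ is uniform on $[-2,-1]\cup[1,2]$, $e_t=V_t$ is uniform on $[-1,1]$, and $u_j=2^{-j}$, then $U_t$ has the sign of $\varepsilon_t$ and (\ref{con2}) holds. So the last requirement in (D) is needed.

\bigskip

Finally, we answer the third question, now expanding to all orders in the distant shocks. The result has no counterpart in mean regression, where $\E(\varepsilon_t\mid V_t)=0$ suffices whatever the $\theta_j$ are. Let $F$ be the distribution function of $\sum\theta_j\varepsilon_{t-j}$.

\begin{theorem}\label{thm4}
In model (\ref{M3}), assume that $V_t$ is $\F_t$-measurable, that $\varepsilon_t$ has a finite moment-generating function near zero, and that $|\E e^{\ii s\varepsilon_t}|=O(|s|^{-\kappa})$ as $|s|\to\infty$ for some $\kappa>0$. Then $F$ is infinitely differentiable. Let $F(c)=q$, and assume that
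\begin{equation}\label{reg}
\text{for every integer }r\ge1\text{ there is an integer }m\ge1\text{ with }F^{(mr)}(c)\ne0.
\end{equation}
Then each of (\ref{con1}) and (\ref{con2}) is equivalent to the independence of $\varepsilon_t$ and $V_t$.

If $F$ is real analytic, (\ref{reg}) holds for all but countably many $q$. If $\varepsilon_t$ is normal, it holds for every $q\ne1/2$.
\end{theorem}

\begin{proof}
For a finite set $J$ of lags, let $F_J$ be the distribution function of $\sum_{j\notin J}\theta_j\varepsilon_{-j}$. Infinitely many $\theta_j$ are nonzero, so its characteristic function decays faster than any power. Hence $F$ and $F_J$ have bounded continuous derivatives of all orders. For a given power, the bound uses only finitely many fixed lags, so it is uniform in $J$ once $\min J$ is large. By Fourier inversion and dominated convergence, $F_J^{(n)}\to F^{(n)}$ uniformly as $\min J\to\infty$, for each $n\ge1$.

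Independence of $\varepsilon_t$ and $V_t$ makes $U_t$ independent of $\F_t$, which gives (\ref{con1}) and (\ref{con2}). Conversely, suppose that (\ref{con2}) holds and that $\varepsilon_t$ and $V_t$ are dependent. Then there is a bounded function $h$ with $\E h(V_t)=0$ such that the signed measure $\E\{h(V_t)I(\varepsilon_t\in\cdot)\}$ is nonzero. This measure has exponential moments, so one of its moments is nonzero. Let $r\ge1$ be the smallest integer with
\[
\gamma:=\E\{h(V_t)\varepsilon_t^r\}\ne0.
\]
For a smooth $g$ with bounded derivatives, Taylor's formula gives
\begin{equation}\label{taylor}
\E\{h(V_t)g(\theta\varepsilon_t)\}=\frac{\theta^r}{r!}\E\{h(V_t)\varepsilon_t^rg^{(r)}(\tau\theta\varepsilon_t)\},
\end{equation}
where $\tau$ is an independent variable with density $r(1-x)^{r-1}$ on $[0,1]$.

Fix $m\ge1$, and let $J$ consist of $m$ positive lags with $\theta_j\ne0$. By (\ref{con2}),
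\[
0=\E\Big\{I(U_0\le0)\prod_{j\in J}h(V_{-j})\Big\}=\E\Big\{F_J\Big(c-\sum_{j\in J}\theta_j\varepsilon_{-j}\Big)\prod_{j\in J}h(V_{-j})\Big\}.
\]
Apply (\ref{taylor}) to each lag in turn, with independent copies $\tau_j$ of $\tau$, and divide by $\prod_{j\in J}\{(-\theta_j)^r/r!\}$. We get
\[
\E\Big\{F_J^{(mr)}\Big(c-\sum_{j\in J}\tau_j\theta_j\varepsilon_{-j}\Big)\prod_{j\in J}h(V_{-j})\varepsilon_{-j}^r\Big\}=0.
\]
Letting $\min J\to\infty$ gives $\gamma^mF^{(mr)}(c)=0$. Since $m$ is arbitrary, this contradicts (\ref{reg}).

If $F$ is real analytic, each of its derivatives has at most countably many zeros, because $F$ is not a polynomial. So (\ref{reg}) holds with $m=1$ outside a countable set of levels.

If $\varepsilon_t$ is normal, rescale so that $F$ is standard normal. Suppose that (\ref{reg}) fails for some $r$, and put $\omega=e^{2\pi\ii/r}$. Then the entire function $\sum_{l=0}^{r-1}F(c+\omega^lx)$ is constant. Differentiating gives
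\[
\sum_{l=0}^{r-1}\omega^l\exp\big(-c\omega^lx-\omega^{2l}x^2/2\big)=0\quad\text{for all }x.
\]
If $c\ne0$, the exponents are distinct polynomials vanishing at zero, and their exponentials are linearly independent. Hence $c=0$, that is, $q=1/2$.
\end{proof}

\noindent\textbf{Remark 4.} Condition (\ref{reg}) involves only the marginal law of the error, so the exceptional levels do not depend on the joint law of $(\varepsilon_t,V_t)$. For normal errors the median is a true exception: if $\varepsilon_t$ is standard normal, $V_t=\varepsilon_t^2-1$ and $c=0$, then (\ref{con1}) holds with $q=1/2$ by symmetry.

\end{document}
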